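\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Optimality Proof for Energy-Efficient Data Transmission with One Non-FIFO Packet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits offline minimum-energy transmission over a time-invariant link when one packet is due before its predecessor and all other deadlines follow the arrival order. Zhou and Liu proposed a strategy for this problem that examines four possibilities, each by one run of ``String Tautening'', and they argued its optimality by listing the possible shapes of the departure curve. We give a short proof that needs no such list and holds for every convex nondecreasing power function. The optimal split factors form an explicit interval. The first two tests of the strategy detect whether this interval contains one of the two extreme splits. If it contains neither, a convex combination of two curves shows that the third or the fourth possibility is optimal. The first two tests each need an overlap condition that is missing from the original statement, and we prove the theorem with these conditions included. For strictly convex power, they reject only curves that are not optimal.
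\end{abstract}

\section{Introduction}
Transmit power is a convex function of the data rate, so a transmitter saves energy by spreading its traffic as evenly as the deadlines allow. The best way to do this is well understood for First-In-First-Out (FIFO) traffic, in which the deadlines are ordered like the arrivals. A common deadline was treated in \cite{Uysal}, and individual deadlines in \cite{Chen,Zafer}. The optimal departure curve in \cite{Zafer} is a string pulled tight between two staircases, a construction called ``String Tautening'' in \cite{Nan}. A shortest-path solution of the same problem for processors appears in \cite{Gaujal}.

Zhou and Liu \cite{ZL} considered a sequence with one non-FIFO packet. They split the preceding packet into two parts and chose the split by checking four possibilities. Their main result is that this strategy minimizes the energy. The argument inspects eight pictured shapes of the departure curve for one extreme split and six for an interior split, and it leaves the other extreme split to analogy. We know of no other proof for this strategy.

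For arbitrary deadlines, the problem is the speed scaling problem of Yao, Demers and Shenker \cite{YDS}, whose algorithm repeatedly schedules a densest interval and deletes it from the time axis. Bansal, Kimbrel and Pruhs \cite{BKP} proved that algorithm optimal through the Karush--Kuhn--Tucker (KKT) conditions. A second paper of Zhou and Liu \cite{ZL2} derives such conditions for packets and analyzes a densest-interval algorithm. These proofs concern a different algorithm and do not address the tests of \cite{ZL}. We do borrow their optimality criterion, namely that each packet is sent at the lowest rate occurring in its window. We prove it in two paragraphs, without a Lagrangian or any analysis of densest intervals.

More specifically, our proof reads two numbers $\alpha\le\beta$ off the optimal curve, at the arrival instant and the deadline of the non-FIFO packet. A split factor is optimal exactly when it lies between them. The first two tests decide whether an extreme split is optimal. If neither is, only the constraint $\alpha\le\beta$ can be tight. When it is slack we obtain Possibility 3, and when it is tight we obtain the curve of Possibility 4. The only result used without proof is the optimality of String Tautening for FIFO packets, on which \cite{ZL} also relies.

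The statement in \cite{ZL} needs one correction. Its first two tests compare the rates of two packets without checking for a forced idle period between them, and read literally they can accept a suboptimal curve. We add this check. Section~\ref{sec:overlap} gives a counterexample to the literal statement and shows that the correction gives up nothing.

\section{System Model}
\subsection{Data Flow Model}
Let $\cP=\{P_1,\dots,P_N\}$. Packet $P_i=(B_i,t_{a,i},t_{d,i})$ has size $B_i>0$, arrival instant $t_{a,i}$ and deadline $t_{d,i}>t_{a,i}$. Its \emph{window} is $W_i=[t_{a,i},t_{d,i}]$. As in \cite{ZL}, we assume that for some $j\in\{2,\dots,N\}$,
\begin{equation}\label{order}
\begin{gathered}
0=t_{a,1}<t_{a,2}<\dots<t_{a,N},\\
\dots<t_{d,j-2}<t_{d,j}<t_{d,j-1}<t_{d,j+1}<\cdots,
\end{gathered}
\end{equation}
where the deadlines not shown increase with the index. Thus $P_j$ is the non-FIFO packet, and $W_j\subset W_{j-1}$. Let $T$ be the largest deadline, and write
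\[
a=t_{a,j},\quad d=t_{d,j},\quad B=B_{j-1},\quad C=\sum_{i=1}^{j-2}B_i .
\]

\subsection{Transmission Model}
A \emph{schedule} for a finite set of packets gives each $P_i$ an integrable rate $r_i\ge0$ that vanishes outside $W_i$ and has integral $B_i$. The total rate is $r=\sum_i r_i$, and the \emph{departure curve} is $D(t)=\int_0^t r$. A curve that arises in this way is \emph{feasible}. The feasible curves form a convex set. We allow competing schedules to send several packets at once, although the strategy below never does. Statements about piecewise constant rates ignore their finitely many breakpoints.

Sending at total rate $r$ takes power $f(r)$, where $f:[0,\infty)\to[0,\infty)$ is convex and nondecreasing. An example is $f(r)=\sigma^2(2^{2r}-1)$ for the Gaussian channel.

\subsection{Problem Formulation}
Let $\cF$ be the set of feasible curves for $\cP$. With all packets known in advance, the problem is
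\begin{equation}\label{problem}
\min_{D\in\cF}\ E_f(D),\qquad E_f(D)=\int_0^T f(D'(t))\,dt .
\end{equation}
We write $E_2$ for the energy with $f(r)=r^2$.

\section{The Offline Strategy}
This section restates the strategy of \cite{ZL}. It uses three auxiliary packet sequences.

\begin{Def}
For a \emph{split factor} $S\in[0,B]$, the \emph{split and reordered} sequence $\cP^{SAR}(S)$ has
\[
(S,t_{a,j-1},d),\quad P_j,\quad (B-S,a,t_{d,j-1})
\]
in place of $P_{j-1},P_j$. A part of size zero is dropped, and the other part then keeps the name $P_{j-1}$.

The \emph{merged} sequence $\cP^M$ has the single packet $(B+B_j,t_{a,j-1},t_{d,j-1})$ in place of $P_{j-1},P_j$.

The \emph{remaining} sequence $\cP^R$ is obtained by removing $P_j$ and deleting $[a,d]$ from the time axis. Instants in $[a,d]$ become $a$, and later instants, including $T$, decrease by $d-a$.
\end{Def}

We denote the sets of feasible curves for $\cP^{SAR}(S)$ and $\cP^M$ by $\cF_S$ and $\cF^M$.

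\subsection{The Optimal Strategy Without Non-FIFO Packets}
By (\ref{order}), all three sequences are FIFO, meaning that both their arrival instants and their deadlines are nondecreasing. For a FIFO sequence, let $A(t)$ be the total size of the packets that arrive by time $t$, and $D_{\min}(t)$ that of the packets due by time $t$. The integral $D$ of a nonnegative rate is feasible if and only if
\begin{equation}\label{corridor}
D_{\min}(t)\le D(t)\le A(t)\quad\text{for all }t.
\end{equation}
Necessity is clear. For sufficiency, send the packets one after another at rate $D'$. By (\ref{corridor}), none starts before its arrival or ends after its deadline. We call this the \emph{in-order schedule} of $D$.

We use the following result of \cite{Zafer}: \emph{for a FIFO sequence, String Tautening computes from $A$ and $D_{\min}$ a piecewise linear curve that minimizes $E_2$ subject to (\ref{corridor}).} Its outputs for $\cP^{SAR}(S)$, $\cP^M$ and $\cP^R$ are denoted by $D_S$, $D^M$ and $D^R$.

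\subsection{The Strategy with a Non-FIFO Packet}\label{sec:strategy}
For any curve $D$, put
\[
\alpha(D)=D(a)-C,\qquad \beta(D)=D(d)-C-B_j .
\]
In an in-order schedule, let $\rho_i$ be the rate just before $P_i$ is completed. The strategy stops at the first of the following possibilities that applies.

\subsubsection{Possibility 1}
Return $D_0$ and $S=0$ if the in-order schedule of $D_0$ for $\cP^{SAR}(0)$ satisfies
\begin{equation}\label{test1}
j>2,\quad t_{d,j-2}\ge a,\quad \rho_{j-2}\ge\rho_{j-1}.
\end{equation}

\subsubsection{Possibility 2}
Return $D_B$ and $S=B$ if the in-order schedule of $D_B$ for $\cP^{SAR}(B)$ satisfies
\begin{equation}\label{test2}
j<N,\quad t_{a,j+1}\le d,\quad \rho_{j+1}\ge\rho_{j-1}.
\end{equation}

\subsubsection{Possibility 3}
Return $D^M$ and $S=\beta(D^M)$ if
\begin{equation}\label{test3}
\alpha(D^M)\le\beta(D^M),\quad 0<\beta(D^M)<B .
\end{equation}

\subsubsection{Possibility 4}
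Return $S=D^R(a)-C$ and the curve
\begin{equation}\label{curve4}
D^{P_4}(t)=
\begin{cases}
D^R(t), & t\le a,\\
D^R(a)+B_j\frac{t-a}{d-a}, & a<t<d,\\
D^R(t-d+a)+B_j, & t\ge d.
\end{cases}
\end{equation}

The rate comparisons in (\ref{test1}) and (\ref{test2}) are conditions (8) and (9) of \cite{ZL}. The clauses before them are the added \emph{overlap conditions}: the neighboring packet must exist, and its window must meet $W_j$. Test (\ref{test3}) is condition (10) of \cite{ZL}, in which the causality bound is the amount $C+S$ that arrives before $a$.

\section{The Optimality of the Strategy}
\begin{Thm}\label{main}
Let $\cP$ satisfy (\ref{order}). The strategy of Section~\ref{sec:strategy}, with the overlap conditions, returns a curve that solves (\ref{problem}) for every convex nondecreasing $f$. The returned split factor $S$ lies in $[0,B]$, and the returned curve equals $D_S$.
\end{Thm}

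We first describe the feasible curves. The next lemma puts the sliding segments pictured in \cite[Sec.~III-C]{ZL} into the form of inequalities.

\begin{Lem}\label{lem:split}
For $0\le S\le B$,
\[
\cF_S=\{D\in\cF^M:\ \alpha(D)\le S\le\beta(D)\}.
\]
Moreover, $\cF=\bigcup_{0\le S\le B}\cF_S$.
\end{Lem}

\textbf{Proof:} See Appendix~\ref{app:split}.\hfill$\Box$

Next comes the known optimality criterion; see \cite{BKP} and \cite[Sec.~III-A]{ZL2}.

\begin{Def}
A piecewise constant schedule is \emph{balanced} if each packet $P_i$ has a rate $\rho_i>0$ such that $r=\rho_i$ whenever $P_i$ is being sent, and $r\ge\rho_i$ throughout $W_i$.
\end{Def}

\begin{Lem}\label{lem:bal}
For any finite set of packets, exactly one feasible curve minimizes $E_2$, and it minimizes $E_f$ for every convex nondecreasing $f$. A piecewise constant schedule has this curve if and only if it is balanced, and such a schedule exists.
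\end{Lem}

\textbf{Proof:} See Appendix~\ref{app:bal}.\hfill$\Box$

Let $D^*$ be this curve for $\cP$, and put $\alpha^*=\alpha(D^*)$ and $\beta^*=\beta(D^*)$. We must show that the strategy returns $D^*$, together with an $S$ for which $D_S=D^*$. Since $\cF_S\subseteq\cF$ and the minimizers are unique, $D_S=D^*$ holds exactly when $D^*\in\cF_S$. Lemma~\ref{lem:split} therefore gives
\begin{equation}\label{interval}
\{S\in[0,B]: D_S=D^*\}=[\alpha^*,\beta^*]\cap[0,B]\neq\emptyset .
\end{equation}

\subsection{Necessary and Sufficient Conditions for $S=0$ and $S=B$}
Possibilities 1 and 2 are settled by the following lemma.

\begin{Lem}\label{lem:ends}
Test (\ref{test1}) holds if and only if $D_0=D^*$. Test (\ref{test2}) holds if and only if $D_B=D^*$.
\end{Lem}

\textbf{Proof:} See Appendix~\ref{app:ends}.\hfill$\Box$

\subsection{The Case where $0<S<B$}
Suppose that both tests fail. By Lemma~\ref{lem:ends} and (\ref{interval}), the interval $[\alpha^*,\beta^*]$ meets $[0,B]$ and contains neither $0$ nor $B$. Hence
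\begin{equation}\label{inside}
0<\alpha^*\le\beta^*<B .
\end{equation}

If (\ref{test3}) holds, then $D^M\in\cF$ by Lemma~\ref{lem:split}. As $D^M$ minimizes $E_2$ over the larger set $\cF^M$, it equals $D^*$. The returned factor is $\beta^*$, which belongs to the set (\ref{interval}). This settles Possibility 3.

If (\ref{test3}) fails, then (\ref{inside}) shows that $D^M\ne D^*$, so $E_2(D^M)<E_2(D^*)$. For $0<\epsilon<1$, the curve
\[
(1-\epsilon)D^*+\epsilon D^M\in\cF^M
\]
thus has smaller $E_2$ than $D^*$. If $\alpha^*<\beta^*$, then for small $\epsilon$ this curve satisfies $0<\alpha<\beta<B$ and lies in $\cF$ by Lemma~\ref{lem:split}, a contradiction. So $\alpha^*=\beta^*$, that is,
\[
D^*(d)-D^*(a)=B_j .
\]
A balanced schedule for $\cP$ therefore sends nothing but $P_j$ during $[a,d]$. As $r\ge\rho_j>0$ there, it sends $P_j$ throughout $[a,d]$, at the constant rate $B_j/(d-a)$. Deleting $[a,d]$ leaves a schedule for $\cP^R$. This schedule is still balanced, because the windows have only lost instants, so its curve is $D^R$ by Lemma~\ref{lem:bal}. Hence $D^*=D^{P_4}$. The returned factor is $D^R(a)-C=\alpha^*$, which belongs to the set (\ref{interval}). This settles Possibility 4 and proves Theorem~\ref{main}.\hfill$\Box$

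\subsection{Relation to the Original Statement}\label{sec:overlap}
Neither overlap condition can be omitted. Take $j=3$ and the packets
\[
(8,0,2),\quad(4,1,6),\quad(2,3,4),\quad(8,5,7).
\]
The rates on the seven unit intervals of $[0,7]$ are as follows. Each row is verified by checking that its schedule is balanced.
\[
\begin{array}{c|ccccccc|c}
 & \multicolumn{7}{c|}{\text{rates}} & E_2\\ \hline
D_0 & 4&4&0&3&3&4&4 & 82\\
D_B & 4&4&3&3&0&4&4 & 82\\
D^* & 4&4&2&2&2&4&4 & 76
\end{array}
\]
Both rate comparisons read $4\ge3$, so either test without its overlap condition accepts a suboptimal curve.

Conversely, the correction gives up nothing. Treat a comparison with a nonexistent packet as failed. The original strategy then departs from Section~\ref{sec:strategy} only by accepting $D_0$ or $D_B$ when the corresponding overlap condition is violated. By Lemma~\ref{lem:ends}, the accepted curve is then not $D^*$, so it is suboptimal for every strictly convex $f$. On all other instances, Theorem~\ref{main} applies to the original strategy unchanged.

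The equal-rate condition of \cite[Lemma~4]{ZL} was not needed, but it also follows. For $0<S<B$, the in-order schedule of $D_S$ is balanced for $\cP^{SAR}(S)$, and the windows of the two parts of $P_{j-1}$ have union $W_{j-1}$. The schedule is therefore balanced for $\cP$, or equivalently $D_S=D^*$, exactly when the two parts have the same rate.

\section{Conclusion}
We proved that the four-possibility strategy of \cite{ZL}, with an overlap condition added to each of its first two tests, minimizes the energy of a sequence satisfying (\ref{order}) for every convex nondecreasing power function. The first two tests check that a FIFO optimum remains balanced when the window of $P_{j-1}$ is restored. The last two possibilities reflect whether one linear constraint can be dropped or must hold with equality.

\appendices
\section{Proof of Lemma \ref{lem:split}}\label{app:split}
Passing from $\cP^M$ to $\cP^{SAR}(S)$ changes the bounds in (\ref{corridor}) in only two places. It lowers $A$ to $C+S$ on $[t_{a,j-1},a)$, and it raises $D_{\min}$ to $C+S+B_j$ on $[d,t_{d,j-1})$. For a continuous nondecreasing $D$, the new bounds say that $D(a)\le C+S$ and $D(d)\ge C+S+B_j$. This is the first claim.

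Both parts of $P_{j-1}$ have their windows inside $W_{j-1}$, so $\cF_S\subseteq\cF$. Conversely, let $D\in\cF$. Then $D\in\cF^M$, since $W_j\subset W_{j-1}$. Only $P_1,\dots,P_{j-1}$ arrive before $a$, so $\alpha(D)\le B$. The packets $P_1,\dots,P_{j-2},P_j$ are due by $d$, so $\beta(D)\ge0$. All of $P_j$ is sent during $[a,d]$, so $\alpha(D)\le\beta(D)$. Hence $D\in\cF_S$ for $S=\max\{\alpha(D),0\}$.\hfill$\Box$

\section{Proof of Lemma \ref{lem:bal}}\label{app:bal}
We use the standard tangent and exchange arguments of convex optimization. Let $(r_i)$ be a balanced schedule and $(\tilde r_i)$ any schedule, with curves $D$ and $\tilde D$. The right derivative $g$ of $f$ is finite and nondecreasing, and $\int g(r)r_i=g(\rho_i)B_i=\int g(\rho_i)\tilde r_i$. By convexity,
\begin{align*}
E_f(\tilde D)-E_f(D)&\ge\int_0^T g(r)(\tilde r-r)\\
&=\sum_i\int_{W_i}\bigl(g(r)-g(\rho_i)\bigr)\tilde r_i\ \ge\ 0 .
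\end{align*}
So a balanced schedule minimizes every $E_f$.

Now cut $[0,T]$ into intervals at finitely many instants, including all arrivals and deadlines. The schedules that are constant on each interval form a nonempty compact polytope. If one of them is not balanced, then some $P_i$ is sent on an interval $I$ whose total rate $r_I$ exceeds the total rate $r_J$ on an interval $J\subseteq W_i$. Moving a small amount $\epsilon$ of $P_i$ uniformly from $I$ to $J$ stays in the polytope and changes $E_2$ by $2\epsilon(r_J-r_I)+O(\epsilon^2)<0$. Thus a minimizer of $E_2$ on the polytope is balanced. It follows that balanced schedules exist and, as the partition was arbitrary, that every piecewise constant schedule minimizing $E_2$ is balanced. The minimizing curve is unique because $E_2$ is strictly convex.\hfill$\Box$

\section{Proof of Lemma \ref{lem:ends}}\label{app:ends}
By Lemma~\ref{lem:bal}, the in-order schedule of $D_0$ is balanced for $\cP^{SAR}(0)$, and $D_0=D^*$ if and only if it is also balanced for $\cP$. The only difference is that in $\cP$ the window of $P_{j-1}$ also includes $[t_{a,j-1},a]$.

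If (\ref{test1}) holds, this added interval lies in $W_{j-2}$. On it we have $r\ge\rho_{j-2}\ge\rho_{j-1}$, so the schedule is balanced for $\cP$. Conversely, suppose that it is balanced for $\cP$, so that $r\ge\rho_{j-1}>0$ on $W_{j-1}$. Then the link is busy just before $a$, when only $P_1,\dots,P_{j-2}$ can be sent. Hence $j>2$, and the last of these packets is completed at an instant of $[a,t_{d,j-2}]$. In particular $t_{d,j-2}\ge a$. That instant is interior to $W_{j-1}$, so $\rho_{j-2}\ge\rho_{j-1}$.

For $D_B$, the added interval is $[d,t_{d,j-1}]$. If (\ref{test2}) holds, it lies in $W_{j+1}$, and on it $r\ge\rho_{j+1}\ge\rho_{j-1}$. Conversely, if the schedule is balanced for $\cP$, the link is busy just after $d$, when only $P_{j+1},\dots,P_N$ can be sent. Hence $j<N$, and the first of these packets starts at an instant of $[t_{a,j+1},d]$. In particular $t_{a,j+1}\le d$. That instant is interior to $W_{j-1}$, so $\rho_{j+1}\ge\rho_{j-1}$.\hfill$\Box$

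\begin{thebibliography}{9}

\bibitem{Uysal}
E.~Uysal-Biyikoglu, B.~Prabhakar, and A.~El~Gamal, ``Energy-efficient packet transmission over a wireless link,'' \emph{IEEE/ACM Transactions on Networking}, vol.~10, no.~4, pp. 487--499, 2002.

\bibitem{Chen}
W.~Chen, M.~Neely, and U.~Mitra, ``Energy-efficient transmissions with individual packet delay constraints,'' \emph{IEEE Transactions on Information Theory}, vol.~54, no.~5, pp. 2090--2109, 2008.

\bibitem{Zafer}
M.~Zafer and E.~Modiano, ``A calculus approach to energy-efficient data transmission with quality-of-service constraints,'' \emph{IEEE/ACM Transactions on Networking}, vol.~17, no.~3, pp. 898--911, 2009.

\bibitem{Nan}
Z.~Nan, X.~Wang, and W.~Ni, ``Energy-efficient transmission of delay-limited bursty data packets under non-ideal circuit power consumption,'' in \emph{Proc. IEEE International Conference on Communications}, 2014, pp. 4957--4962.

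\bibitem{Gaujal}
B.~Gaujal, N.~Navet, and C.~Walsh, ``Shortest-path algorithms for real-time scheduling of FIFO tasks with minimal energy use,'' \emph{ACM Transactions on Embedded Computing Systems}, vol.~4, no.~4, 2005.

\bibitem{ZL}
Q.~Zhou and N.~Liu, ``Energy-efficient data transmission with a non-FIFO packet,'' arXiv:1509.06011, 2015.

\bibitem{YDS}
F.~Yao, A.~Demers, and S.~Shenker, ``A scheduling model for reduced CPU energy,'' in \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 1995, pp. 374--382.

\bibitem{BKP}
N.~Bansal, T.~Kimbrel, and K.~Pruhs, ``Speed scaling to manage energy and temperature,'' \emph{Journal of the ACM}, vol.~54, no.~1, 2007.

\bibitem{ZL2}
Q.~Zhou and N.~Liu, ``Energy-efficient data transmission with non-FIFO packets,'' arXiv:1510.01176, 2015.

\end{thebibliography}

\end{document}
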